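# The Approximation Threshold of Resource-Constrained Dual-Voltage Scheduling under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

Behavioral synthesis with two supply voltages must decide when each operation runs, on which functional unit, and at which voltage. We determine how well this joint problem can be solved in polynomial time when energy is a sum over operations. Fix a library with $q$ types of units. Allow $R$ times the optimal energy and $\sigma$ times the given numbers of units. We give an algorithm that meets the latency bound within any factor above $\Lambda(R)+q/\sigma$, up to an additive constant, where $\Lambda(R)$ is the value of a finite linear program determined by the library. We then prove that no factor below $\Lambda(R)+q/\sigma$ is achievable. This lower bound assumes the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$. It applies to graphs of unrestricted fan-in and to every dual-voltage library with a single-cycle operation. For the 1.3 V/0.8 V library of Chen, Cong and Xu, the threshold for matching the maximum number of low-voltage operations with no extra units is exactly $25/8$.

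Categories and Subject Descriptors: B.5.2 [**Register-Transfer-Level Implementation**]: Design Aids—*Optimization*; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems—*Sequencing and scheduling*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Hardness of approximation, high-level synthesis, list scheduling, multiple voltage, small-set expansion

## 1. INTRODUCTION

An operation driven by a lower supply voltage uses less energy and takes more cycles. The extra cycles delay its successors and keep its functional unit (FU) occupied. Voltage assignment is therefore tied to both scheduling and binding. The central problem of multi-Vdd synthesis is to optimize the three together under latency and resource constraints.

Earlier works either removed part of this problem or gave no guarantee. In Raje and Sarrafzadeh [1995] and Chang and Pedram [1997], scheduling was driven by timing constraints. Works in Johnson and Roy [1997] and Lin et al. [1997] added resource constraints, using integer programs or heuristics. In Chen et al. [2006], a network flow was used to maximize the number of low-Vdd operations under both constraints, with all start times fixed. That article also measured the savings obtained by relaxing the latency. Its schedules came from a heuristic, so it left open how much relaxation suffices to match the best design over all schedules.

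Scheduling theory gives partial answers. With one voltage and $q$ FU types, list scheduling is within a factor $q+1$ of the shortest latency [Graham 1966; Jaffe 1980]. For $q=1$, Svensson [2011] proved this optimal under a hypothesis of Bansal and Khot [2009]. With continuous speeds and one FU type, a factor 2 is achievable at optimal energy [Bampis et al. 2014]. With discrete delays and unlimited resources, the problem is the discrete time-cost tradeoff problem. Skutella [1998] gave rounding algorithms for it, and Svensson [2013] and Daboul et al. [2020] proved conditional lower bounds for a strict deadline. We know of no published matching bounds for discrete voltages together with resource constraints.

In this article, we prove such bounds. We associate a *stretch factor* $\Lambda(R)$ with each dual-Vdd library. With an energy allowance $R$ and a resource allowance $\sigma$, the asymptotic latency threshold is

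$$\Lambda(R)+\frac q\sigma .$$

Every larger factor is achievable in polynomial time (Theorem 1). If some operation type takes one cycle at the high voltage, no smaller factor is achievable, assuming the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$ (Theorem 2). The hard instances have large fan-in and many FUs. The same proof shows, under the same assumptions, that the single-voltage factor $q+1$ is optimal for every $q$.

Sections 2 and 3 give the architecture and power models. Section 4 presents the algorithm, Section 5 proves its optimality, and Section 6 concludes.

## 2. ARCHITECTURE MODEL

We use the architecture of Chen et al. [2006], in which an FU selects VddH or VddL separately for each operation at no cost in time. There are $q$ operation types, each with its own type of FU. An operation of type $j$ takes $a_j$ cycles at VddH and $b_j$ cycles at VddL, where $1\le a_j<b_j$ are integers. Let $D=\max_j b_j$.

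A data flow graph (DFG) is any directed acyclic graph $G=(V,A)$ of typed operations. A *design* gives each operation a voltage, a nonnegative integer start time, and an FU of its type. Operations run without interruption and start only after their predecessors finish. Operations on the same FU do not overlap. The *latency* is the last finishing time.

## 3. POWER MODEL AND ANALYSIS

### 3.1 Resource Characterization

Type $j$ has rational energies $e_j^H>e_j^L>0$. The delays and energies form the *library*, which is fixed throughout. Table I shows an example.

Table I. The Dual-Vdd Library of Chen et al. [2006]

| Type | Cycles at 1.3 V | Cycles at 0.8 V | $e^H$ (nJ) | $e^L$ (nJ) |
|---|---|---|---|---|
| Adder | 1 | 2 | 0.32 | 0.12 |
| Multiplier | 3 | 5 | 4.90 | 1.86 |

Each operation $v$ has a rational weight $w_v\ge0$, such as an activity estimate, and consumes $w_ve_j^H$ or $w_ve_j^L$. The energy of a design is the sum over its operations. We do not model leakage, level conversion, or the dependence of activity on binding. With unit weights, $e_j^H=2$ and $e_j^L=1$, minimizing energy means maximizing the number of VddL operations.

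For real $p\in[a_j,b_j]$, let $e_j(p)$ be the linear function with $e_j(a_j)=e_j^H$ and $e_j(b_j)=e_j^L$.

### 3.2 The Stretch Factor

A relaxation may give a multiplier four cycles and charge it the average of its two energies. To realize this saving, we replace each control step by a random number of cycles.

A *stretch law* is a distribution $\mu$ of words $(x_1,\dots,x_D)\in\{1,\dots,D\}^D$ under which the first $D-1$ letters and the last $D-1$ letters have the same distribution. Its *mean* is $\mathbb E x_1$. The expected energy of an operation that spans $p$ steps, and uses VddL whenever it has room, is

$$e_j(\mu,p)=e_j^H-(e_j^H-e_j^L)\Pr\nolimits_\mu[x_1+\dots+x_p\ge b_j].$$

Call $(j,p)$ a *gap* if $p$ is an integer with $a_j<p<b_j$. For $R\ge1$, define $\Lambda(R)$ as the least mean of a stretch law satisfying

$$e_j(\mu,p)\le R\,e_j(p)\qquad\text{for every gap }(j,p).\tag{1}$$

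This is a finite linear program. The word $(D,\dots,D)$ is feasible, so $1\le\Lambda(R)\le D$. Inequality (1) holds automatically for $p=a_j$ and $p=b_j$.

LEMMA 1.

(1) *$\Lambda(1)$ depends only on the delays. It is at most $r\ln r/(r-1)$, where $r=\max_j b_j/a_j$.*

(2) *For Table I, $\Lambda(R)=1+\max\{0,(4.90-3.38R)/12.16\}$. In particular, $\Lambda(1)=9/8$.*

PROOF. For $R=1$, the constraints read $\Pr[x_1+\dots+x_p\ge b_j]\ge(p-a_j)/(b_j-a_j)$. Draw $s\in[1,r]$ with $\Pr[s\ge z]=(r/z-1)/(r-1)$, and an independent uniform $\xi\in[0,1)$. The letters $x_i=\lfloor\xi+is\rfloor-\lfloor\xi+(i-1)s\rfloor$ form a stretch law of mean $\mathbb Es=r\ln r/(r-1)$. The first $p$ letters sum to at least $b_j$ whenever $s\ge b_j/p$. This has probability $(p-b_j/r)/(b_j-b_j/r)$, which suffices because $b_j/r\le a_j$.

In Table I, the only gap is a four-cycle multiplication. It requires $\Pr[x_1+\dots+x_4\ge5]\ge y$, where $y=\max\{0,(4.90-3.38R)/3.04\}$. This probability is at most $4(\mathbb Ex_1-1)$, so the mean is at least $1+y/4$. For equality, use a random shift of the periodic word $2111\,2111\cdots$ with probability $y$, and the all-ones word otherwise. □

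## 4. SIMULTANEOUS SCHEDULING, BINDING AND VOLTAGE ASSIGNMENT

### 4.1 Problem Formulation

*Inputs.* A weighted DFG, a number $k_j\ge1$ of FUs of each type, and an integer latency bound $T$.

*Objective.* Find a design of minimum energy within these bounds. Its energy is denoted by OPT.

Let $R,\sigma\ge1$ be rational. An algorithm has *guarantee* $(\lambda,R,\sigma)$ if there is a constant $c_0$ such that, on every feasible instance, it returns a design with

- latency at most $\lambda T+c_0$,
- energy at most $R\cdot\mathrm{OPT}$, and
- at most $\lceil\sigma k_j\rceil$ FUs of each type $j$.

We may assume $T\le D|V|$, since otherwise all operations can run in sequence at VddL.

### 4.2 Definitions and Problem Reduction

We write $a_v,b_v,k_v,e_v$ for the data of the type of $v$. A voltage assignment determines delays $d_v$. Its *depth* is the largest total delay on a path, and its *load* is $\sum_v d_v/k_v$.

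We first choose delays and then apply list scheduling, as Lepère et al. [2002] did for malleable tasks. The second step uses the classical argument of Graham [1966] and Jaffe [1980].

LEMMA 2. *Given a voltage assignment, list scheduling on $\lceil\sigma k_j\rceil$ FUs of each type $j$ has latency at most $\text{depth}+\text{load}/\sigma$.*

PROOF. List scheduling starts a ready operation whenever an FU of its type is free. Begin at the last operation to finish, and repeatedly pass to the predecessor that finishes last. In each cycle, some operation on this path is running, or is ready and waiting. The first case accounts for at most the depth. In the second case, all FUs of some type are busy. There are at most $\text{load}/\sigma$ such cycles. □

To choose the delays, we solve a linear program in real variables $s_v,f_v\in[0,T]$, with $p_v=f_v-s_v$:

$$\min\sum_v w_ve_v(p_v)\quad\text{s.t.}\quad a_v\le p_v\le b_v,\quad f_u\le s_v\ \ ((u,v)\in A),\quad \sum_v\frac{p_v}{k_v}\le qT.\tag{2}$$

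Every feasible design gives a solution, so the optimal value $E^*$ is at most OPT.

### 4.3 Rounding for the Dual-Vdd Case

Fix an optimal solution of (2) and an integer $B\ge D$. Cut time into blocks $[iB,(i+1)B)$ for $0\le i\le\lfloor T/B\rfloor$.

A *choice* for a block is a pair $\chi=(x,\xi)$ with $x\in\{1,\dots,D\}^B$ and $\xi\in[0,1)$. Its length is $|\chi|=x_1+\dots+x_B$. Given one choice per block, map a time $t$ in block $i$, whose choice is $(x,\xi)$, to

$$\phi(t)=\sum_{l<i}(|\chi_l|+D)+x_1+\dots+x_{\lfloor t-iB+\xi\rfloor}.$$

The map $\phi$ is nondecreasing. We say that $v$ *fits* if $\phi(f_v)-\phi(s_v)\ge b_v$.

If $s_v$ and $f_v$ lie in different blocks, this difference is at least $D$, so $v$ fits. Otherwise it is a sum of $p$ consecutive letters, with $p\in\{\lfloor p_v\rfloor,\lceil p_v\rceil\}$. Thus the difference is always at least $a_v$. Whether $v$ fits depends only on the choice for the block containing $s_v$.

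LEMMA 3. *For fixed $B$, one can find in polynomial time a voltage assignment with energy at most $RE^*$, load at most $qT+2D$, and depth at most $(\Lambda(R)+D/B)T+5BD$.*

PROOF. For $y\in[0,1]^V$, give operation $v$ the delay $a_v+y_v(b_v-a_v)$ and the corresponding interpolated energy. Let $\mathcal E(y)$ and $\mathcal L(y)$ be the resulting energy and load. Both are affine in $y$.

*Random choices.* Let $\mu$ attain $\Lambda(R)$. Extend a word drawn from $\mu$ to length $B$, drawing each new letter from the conditional law of $\mu$ given the preceding $D-1$ letters. Every $p\le D$ consecutive letters then have the law of $(x_1,\dots,x_p)$. Draw $\xi$ uniformly and independently.

Let $\pi_v$ be the probability that $v$ fits. For an operation within one block, the number $p$ of letters that it spans has expectation $p_v$. Averaging (1) over $p$ gives

$$e_v^H-(e_v^H-e_v^L)\pi_v\le R\,e_v(p_v).$$

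This also holds for the other operations, which have $\pi_v=1$. Put $\bar y_v=\min\{\pi_v,(p_v-a_v)/(b_v-a_v)\}$. Then $\mathcal E(\bar y)\le RE^*$ and $\mathcal L(\bar y)\le qT$.

Define $y_v(\chi)=\bar y_v/\pi_v$ if $\pi_v>0$ and $v$ fits under $\chi$, and $y_v(\chi)=0$ otherwise. Its expectation is $\bar y_v$.

*Fixing the choices.* Only $O(|V|)$ intervals of $\xi$ behave differently, so each block has $O(D^B|V|)$ distinct choices. Introduce variables $z_{i,\chi}\ge0$ with $\sum_\chi z_{i,\chi}=1$. For $s_v$ in block $i$, put $y_v=\sum_\chi z_{i,\chi}y_v(\chi)$. Require

$$\mathcal E(y)\le RE^*,\qquad \mathcal L(y)\le qT,\qquad \sum_{i,\chi}z_{i,\chi}|\chi|\le\Lambda(R)(T+B).$$

The probabilities of the random choices satisfy this system. Compute a vertex of its feasible region. The number of positive variables exceeds the number of blocks by at most three, so at most three blocks use several choices.

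Give these blocks the word $(D,\dots,D)$ and $\xi=0$, under which all their operations fit. Give every other block its unique choice. Now every operation with $y_v>0$ fits, and

$$\phi(T)\le\Lambda(R)(T+B)+D(T/B+1)+3BD\le(\Lambda(R)+D/B)T+5BD.$$

*Fixing the voltages.* Consider the vectors in $[0,1]^V$ that vanish on the operations that do not fit and satisfy the bounds on $\mathcal E$ and $\mathcal L$. This polytope contains $y$. A vertex of it has at most two fractional entries. Round these up, and assign VddL to the operations with entry 1. The energy does not increase, and the load increases by at most $2D$.

Every delay is now at most $\phi(f_v)-\phi(s_v)$. Since $\phi$ is nondecreasing, the depth is at most $\phi(T)$. □

THEOREM 1. *For every dual-Vdd library, all rational $R,\sigma\ge1$, and every $\lambda>\Lambda(R)+q/\sigma$, there is a deterministic polynomial-time algorithm with guarantee $(\lambda,R,\sigma)$.*

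PROOF. Choose $B\ge D$ with $D/B\le\lambda-\Lambda(R)-q/\sigma$. Lemmas 2 and 3 give latency at most $\lambda T+7BD$. □

Suppose the sequence of operations on each FU is prescribed. We can then add these sequences to the DFG and start each $v$ at $\phi(s_v)$. Relative to designs with the same sequences, the term $q/\sigma$ disappears.

### 4.4 Extension for Multiple Vdds

With more supplies, let $e_j(p)$ be the lower convex envelope of the undominated delay–energy pairs of type $j$. Program (2) is still solvable by linear programming. After solving it, let $a_v$ and $b_v$ be consecutive breakpoints enclosing $p_v$. Define $\Lambda(R)$ by imposing (1) for each segment of each envelope. The proofs of Lemma 3 and Theorem 1 then apply unchanged. The lower bound below is for two supplies.

## 5. OPTIMALITY STUDY

We construct DFGs with many parallel strands. In a Yes instance, the strands can be given hidden time offsets. The offsets spread the demand for FUs evenly, and they pass slack between strands so that operations can use VddL. In a No instance, almost all strands must advance together, and both benefits are lost.

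Alternating wide and long stages comes from Svensson [2011]. Bazzi and Norouzi-Fard [2015] derived further scheduling bounds by assuming a hard layered graph problem. Our use of unordered tuples with mostly hidden coordinates follows Raghavendra and Steurer [2010] and Raghavendra et al. [2012]; see also Manurangsi [2017]. We also need the offsets to fall by a bounded amount along *every* arc. For this we attach to each coordinate a slowly changing height and a tree of possible futures. The trees iterate the neighbor sampling of Khot and Regev [2008].

### 5.1 Assumption and Tools

The *density* of a subset is its measure under the uniform distribution.

SMALL-SET EXPANSION HYPOTHESIS (SSEH) [Raghavendra and Steurer 2010]. *For every $\eta>0$ there is $\rho\in(0,1)$ such that the following cases are NP-hard to distinguish for a regular graph $\Gamma$.*

- *Yes: for some vertex set $S$ of density $\rho$, a random step from $S$ leaves $S$ with probability at most $\eta$.*
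- *No: for every set of density $\rho$, this probability is at least $1-\eta$.*

We may assume that $\rho|V(\Gamma)|$ is an integer of at least 2.

For a function $f$ on a product space, let $f=\sum_If_I$ be its orthogonal (Efron–Stein) decomposition. The *influence* $\mathrm{Inf}_i(f)$ is the expected variance of $f$ in coordinate $i$, given the other coordinates. The *maximal correlation* of two random variables is the largest correlation between a function of one and a function of the other.

Let $(X_i,X_i')$, $1\le i\le n$, be independent copies of a pair with finite range and maximal correlation at most $\kappa<1$. We use two facts from Mossel [2010].

(F1) (Section 2.) $\mathbb E[f(X)f'(X')]=\sum_I\mathbb E[f_I(X)f'_I(X')]$, and the term for $I$ has absolute value at most $\kappa^{|I|}\|f_I\|_2\|f'_I\|_2$.

(F2) (Theorem 1.14 and Proposition 1.15.) For every $\delta>0$ there are $\epsilon_0,\zeta>0$, depending only on $\delta$ and the law of the pair, with the following property. If $f,f'$ take values in $[0,1]$, have means at least $\delta/2$, and satisfy $\min\{\mathrm{Inf}_i(f),\mathrm{Inf}_i(f')\}\le\zeta$ for all $i$, then $\mathbb E[f(X)f'(X')]\ge\epsilon_0$.

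### 5.2 Graphs with Hidden Offsets

Fix a rational $\delta\in(0,1/2)$ and a multiple $M$ of $(2D)!$. From $\Gamma$ we build a set $U$ and arc sets $A_{g,h}\subseteq U\times U$ for $1\le g,h\le D$.

*Constants.* Let $\beta=1/\lceil16/\delta^2\rceil$. Choose an integer $C$ with $\exp(-C\beta/2)\le\delta/6$. Choose a multiple $Z$ of $2/\beta$ with $\beta Z\ge4M$ and $4C^2(4M+1)/Z\le\delta/6$. Next choose a large integer $m\ge2$, and then a small $\eta$, as required by Lemmas 4 and 6. SSEH supplies $\rho$. Put $n=\lceil C/\rho\rceil$, so that $C\le n\rho\le2C$.

*Trees.* A *tree* is a complete ordered $m$-ary tree of depth $M$ whose nodes are labeled by vertices of $\Gamma$, with each child adjacent to its parent. A *successor* of a tree is obtained by taking the subtree of a child of the root and adding a last level. If the child and the new labels are chosen at random, a successor of a uniform tree is uniform.

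*States.* A *state* consists of a height in $\{1,\dots,Z\}$, a phase in $\{0,\dots,M-1\}$, and a flag in $\{1,\dots,\lceil2/\delta\rceil\}$. Let $\Omega$ be the set of states.

A *lazy step* on an integer interval moves to each neighbor in the interval with probability $1/3$, and otherwise stays. For given $g,h$, a state changes by three independent rules.

- The height takes a lazy step.
- If the current flag is 1, the phase $y$ takes a lazy step. Otherwise it becomes $y+h$ if $y\bmod(g+h)<g$, and $y-g$ if not.
- The flag is redrawn uniformly.

The deterministic rule permutes the phases, so the transition preserves the uniform distribution. Let $\nu_{g,h}$ be the joint law of a uniform state and its next state. Its support is a connected bipartite graph on two copies of $\Omega$. Indeed, the left states with flag 1 connect all right states, and every left state has a neighbor.

*The graph.* A *particle* is a pair consisting of a tree and a state. It is *visible* if its height is at most $\beta Z$. Its *view* is the whole particle if it is visible, and only its state otherwise.

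Let $U$ be the set of $n$-tuples of particles. Two tuples are *equivalent* if they have the same multiset of views. A *$(g,h)$-move* replaces every tree by a successor and changes every state along the support of $\nu_{g,h}$. Put $(u,u')$ in $A_{g,h}$ if such a move leads from a tuple equivalent to $u$ to a tuple equivalent to $u'$. All parameters are constants, so the construction takes polynomial time.

LEMMA 4. *In the Yes case, if $\eta\le\delta/(24Cm^{M+1})$, there is a map $\theta:U\to\{0,\dots,M-1\}$ such that for all $g,h$:*

(1) *for every set $J$ of values, $\theta^{-1}(J)$ has density at most $|J|/M+\delta$;*

(2) *$\theta(u')\ge\theta(u)-g$ for every $(u,u')\in A_{g,h}$;*

(3) *a fraction at least $g/(g+h)-\delta$ of the elements $u$ are* rising, *meaning that $\theta(u')\ge\theta(u)+h$ for every $(u,u')\in A_{g,h}$.*

PROOF. For $0\le d\le M$, call a particle of height $z$ in a tuple a *$d$-leader* if

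- $z+2d\le\beta Z$,
- all its labels down to depth $d$ lie in $S$, and
- every other particle of height at most $z+2d$ has all its labels down to depth $d$ outside $S$.

This definition inspects only visible trees. A $d$-leader is a leader of every smaller order, and a tuple has at most one 0-leader. A move changes heights by at most 1 and shifts trees by one level. Hence, for $d\ge1$, it turns a $d$-leader into a $(d-1)$-leader.

If $u$ has no leader, put $\theta(u)=0$. Otherwise put $\theta(u)=\min\{y,d\}$, where $y$ is the leader's phase and $d$ is its largest order. Equivalent tuples receive the same value, so it suffices to check moves.

Property (2) is trivial if $\theta(u)=0$. Otherwise the leader remains the leader. Its order falls by at most $1\le g$, and its phase falls by at most $g$. This proves (2).

For a uniform tuple, consider three events.

- No particle has its root in $S$ and height at most $\beta Z/2$. This has probability at most $\exp(-C\beta/2)$.
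- Two particles with roots in $S$ have heights within $2M$ of each other. This has probability at most $(n\rho)^2(4M+1)/Z$.
- Some tree edge has exactly one label in $S$. This has probability at most $n\,m^{M+1}\cdot2\eta\rho$.

Each bound is at most $\delta/6$. If none of the events occurs, the lowest particle with its root in $S$ is an $M$-leader. So an $M$-leader exists with probability at least $1-\delta/2$. Leadership does not involve phases or flags, so its phase and flag are conditionally uniform. Also $\theta$ equals its phase. This gives (1).

Suppose that the $M$-leader has a flag other than 1 and a phase $y$ with $y\bmod(g+h)<g$. After any move, it has order at least $M-1$ and phase $y+h\le M-1$. The tuple is therefore rising, which gives (3). □

LEMMA 5.

(1) *The views of a uniform particle before and after a random move have maximal correlation at most some $\kappa<1$ that depends only on $D$, $M$ and $\delta$.*

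(2) *In the No case, let $\mathcal S,\mathcal S'$ be sets of trees of density at most $K\rho$, where $K$ is a positive integer. For a uniform tree $\tau$ and a random successor $\tau'$,*

$$\Pr[\tau\in\mathcal S,\ \tau'\in\mathcal S']\le(9K^2\eta+K/\sqrt m)\,\rho .$$

PROOF. (1) In a random move, the tree and the state change independently. Let $F,F'$ be functions of the two views, each with mean 0 and variance 1. Put $Q=\mathbb E(F-F')^2$. Let $\alpha$ be the least positive probability in any $\nu_{g,h}$.

Fix an invisible state $\omega_0$. Then $F(\cdot,\omega_0)$ is a constant $F_0$. Attach the number $\|F(\cdot,\omega)-F_0\|_2$ to each left state $\omega$, and $\|F'(\cdot,\omega')-F_0\|_2$ to each right state $\omega'$. By the triangle inequality, these numbers differ by at most $\sqrt{Q/\alpha}$ across each edge of the support. The support is connected and one number is zero, so all are at most $2|\Omega|\sqrt{Q/\alpha}$. Therefore

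$$1\le\mathbb E(F-F_0)^2\le4|\Omega|^2Q/\alpha .$$

The correlation is $1-Q/2\le1-\alpha/(8|\Omega|^2)$.

(2) A random directed edge of $\Gamma$ lies inside a given set of density at most $\rho$ with probability at most $\eta\rho$. A set of density at most $K\rho$ splits into at most $3K$ pieces of density at most $\rho/2$. So the edge goes from one given set of density at most $K\rho$ to another with probability at most $9K^2\eta\rho$.

Let $s(v)$ and $s'(v)$ be the densities of $\mathcal S$ and $\mathcal S'$ among the trees with root $v$. These functions take values in $[0,1]$ and have means at most $K\rho$. They are thus convex combinations of indicators of sets of density at most $K\rho$. Hence $\mathbb E[s(v)s'(v')]\le9K^2\eta\rho$ for a random edge $(v,v')$.

Let $Y_i$ be the probability that $\tau'\in\mathcal S'$, given $\tau$ and given that child $i$ is chosen. Let $\bar Y$ be the average of $Y_1,\dots,Y_m$. Given the root $v$, the $Y_i$ are independent, with mean $\mathbb E[s'(v')\mid v]$. Moreover $\mathbb EY_i^2\le\mathbb EY_i\le K\rho$. So $\bar Y$ is within $\sqrt{K\rho/m}$ of this conditional mean in $L^2$. By Cauchy–Schwarz, the required probability is

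$$\mathbb E[1_{\mathcal S}\bar Y]\le\mathbb E[s(v)s'(v')]+\sqrt{K\rho}\,\sqrt{K\rho/m}.\qquad\square$$

LEMMA 6. *In the No case, suppose $m$ is large enough and $\eta$ is small enough in terms of $D$, $M$ and $\delta$. Then, for all $g,h$ and all $X,X'\subseteq U$ of density at least $\delta$, the set $A_{g,h}$ contains an arc from $X$ to $X'$.*

PROOF. Suppose not. Closing $X$ and $X'$ under equivalence creates no such arc. Their indicators $f,f'$ are then symmetric functions of the views. For a uniform $u$ and a random move to $u'$, we have $\mathbb E[f(u)f'(u')]=0$.

States are functions of views, so Lemma 5(1) also bounds the maximal correlation of $\nu_{g,h}$. Take $\epsilon_0$ and $\zeta$ from (F2) for this law. They do not depend on $m$, $\eta$ or $\Gamma$.

*Smoothing.* Let $\tilde f(u)$ be the expectation of $f$ after each particle of $u$ is independently redrawn with probability $\gamma$. Define $\tilde f'$ in the same way. These are functions of the views, and $\tilde f_I=(1-\gamma)^{|I|}f_I$. By (F1),

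$$\mathbb E[\tilde f(u)\tilde f'(u')]\le\max_{i\ge0}\kappa^i\bigl(1-(1-\gamma)^{2i}\bigr)\le\epsilon_0/8\tag{3}$$

for some $\gamma>0$ depending only on $\kappa$ and $\epsilon_0$.

For a tuple $\boldsymbol\tau$ of trees, let $\tilde f_{\boldsymbol\tau}:\Omega^n\to[0,1]$ be obtained from $\tilde f$ by fixing the trees. Let $\boldsymbol\tau,\boldsymbol\tau'$ be the trees of $u,u'$. We show that (F2) often applies to $\tilde f_{\boldsymbol\tau}$ and $\tilde f'_{\boldsymbol\tau'}$.

*Means.* Put $F(\boldsymbol\tau)=\mathbb E_{\boldsymbol\omega}\tilde f(\boldsymbol\tau,\boldsymbol\omega)$. For fixed states $\boldsymbol\omega$, the component $\tilde f(\cdot,\boldsymbol\omega)_I$ vanishes unless all particles in $I$ are visible. That event has probability $\beta^{|I|}$. Cauchy–Schwarz gives

$$\|F_I\|_2^2\le\beta^{|I|}\,\mathbb E_{\boldsymbol\omega}\|\tilde f(\cdot,\boldsymbol\omega)_I\|_2^2 .$$

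Summing over $I\ne\emptyset$ yields $\mathrm{Var}\,F\le\beta$. By Chebyshev's inequality, $F<\delta/2$ with probability at most $4\beta/\delta^2\le1/4$. The same holds for $\tilde f'$. Thus both means are at least $\delta/2$ with probability at least $1/2$.

*Influences.* Fix all particles other than particle $i$, and fix the set $J$ of redrawn coordinates. Consider the expectation of $f$ over the coordinates in $J$, as a function of particle $i$.

If $i\in J$, it is constant. Otherwise $f$ is symmetric in the $|J|+1$ independent particles of $J\cup\{i\}$. Their first-order components are orthogonal and have equal norms, so the function has variance at most $1/(|J|+1)$. Variance is convex, so the variance of $\tilde f$ in particle $i$ is at most

$$\mathbb E\frac1{1+\mathrm{Bin}(n-1,\gamma)}\le\frac1{\gamma n}.$$

Consequently, for every setting of the other trees, $\mathrm{Inf}_i(\tilde f_{\boldsymbol\tau})$ has average at most $1/(\gamma n)$ over $\tau_i$. Put $K=\lceil1/(\gamma\zeta)\rceil$. The trees $\tau_i$ for which this influence exceeds $\zeta$ have density at most $K/n\le K\rho$. The same holds for $\tilde f'$.

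Condition on all pairs $(\tau_l,\tau'_l)$ with $l\ne i$, apply Lemma 5(2), and sum over $i$. The probability that some coordinate has influence above $\zeta$ on both functions is at most $2C(9K^2\eta+K/\sqrt m)$. Since $C$ and $K$ do not depend on $m$ or $\eta$, we can make this at most $1/4$.

Hence (F2) applies with probability at least $1/4$. This gives $\mathbb E[\tilde f(u)\tilde f'(u')]\ge\epsilon_0/4$, contradicting (3). □

### 5.3 The Lower Bound

THEOREM 2. *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. Consider any dual-Vdd library with $a_1=1$, any rational $R,\sigma\ge1$, and any $\lambda<\Lambda(R)+q/\sigma$. No polynomial-time algorithm has guarantee $(\lambda,R,\sigma)$, even when all weights are 0 or 1. For $R=1$, this holds even when all weights are 1.*

PROOF. Suppose that such an algorithm exists, with additive constant $c_0$. Choose $\lambda'$ with $\lambda-q/\sigma<\lambda'<\Lambda(R)$. Let $e^*=\max_je_j^H$ and $\Delta=\min_j(e_j^H-e_j^L)$.

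*Multiplicities.* The stretch laws of mean at most $\lambda'$ form a compact convex set, and each of them violates (1). By the minimax theorem, one nonnegative combination of the differences $e_j(\mu,p)-Re_j(p)$ is bounded below by a positive number on this set. After rational approximation and scaling, we obtain integers $c_{j,p}\ge0$ such that

$$\sum_{\text{gaps}}c_{j,p}\bigl(e_j(\mu,p)-Re_j(p)\bigr)\ge(R+1)e^*\quad\text{whenever }\mu\text{ has mean at most }\lambda'.\tag{4}$$

If $\lambda'<1$, there is no such law, and we take all $c_{j,p}=0$. Put $c=1+\sum c_{j,p}$.

*Constants.* We treat two versions together. In the *weighted* version, let $\ell_j=a_j$. In the *unit* version, where $R=1$, let $\ell_j=b_j$.

Choose an integer $H>2cD$ so large that $P=H+q(D+1)$ satisfies $\lambda P<(\lambda'+q/\sigma)H$. Put $M=P\,(2D)!$. Choose $N$ so large that $T=NP+M+D$ satisfies

$$\lambda T+c_0\le(\lambda'+q/\sigma)NH.\tag{5}$$

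Put $c'=2cHe^*/\Delta$. Choose a small rational $\delta<1/(2c(R+2))$ and a large integer $W$ such that

$$\frac{\ell_j\bigl((1-2\delta)W-c'\bigr)}{W(\ell_j/P+\delta)+cD+2}\ge H\qquad\text{for all }j.\tag{6}$$

This is possible because the left side tends to $P>H$ as $W\to\infty$ and $\delta\to0$. Build $U$ and the sets $A_{g,h}$ from $\Gamma$ as in Section 5.2.

*The DFG.* An *event* is a pair $(u,t)$, where $u\in U$ and $t$ is an integer. Each operation has one tail event and a set of head events. The DFG has an arc from $o$ to $o'$ when the tail of $o'$ is a head of $o$.

For each $u\in U$ and each $t_0\in\{0,P,\dots,(N-1)P\}$, create the following operations.

- *Clock operations.* For $t_0\le t<t_0+H$, create one operation of type 1 with tail $(u,t)$ and head $(u,t+1)$.
- *Test operations.* For each gap $(j,p)$ and $t_0\le t\le t_0+H-p$, create $c_{j,p}$ operations of type $j$. Their tail is $(u,t)$. Their heads are all $(u',t+p)$ with $(u,u')\in A_{p-a_j,\,b_j-p}$.
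- *Bulk operations.* For each $j$, with $t=t_0+H+(j-1)(D+1)$, create $W$ operations of type $j$. Their tail is $(u,t)$. Their heads are all $(u',t+D+1)$ with $(u,u')\in A_{1,1}$.

The DFG is acyclic because $t$ increases along arcs. In the weighted version, bulk operations have weight 0. All other weights are 1. Set

$$k_j=\bigl\lceil|U|\bigl(W(\ell_j/P+\delta)+cD\bigr)\bigr\rceil,\qquad E_0=|U|NH\Bigl(e^*+\sum_{\text{gaps}}c_{j,p}\bigl(e_j(p)+\delta e^*\bigr)\Bigr).$$

Let $E_1$ be the least possible total energy of the bulk operations. In both versions, $R(E_0+E_1)=RE_0+E_1$.

*The Yes case.* Take $\theta$ from Lemma 4. Start every operation with tail $(u,t)$ at time $t+\theta(u)$. Run clock operations at VddH, and bulk operations with delay $\ell_j$. Run a test operation at VddL exactly when $u$ is rising for its arc set.

By Lemma 4(2), a test operation has at least $p-(p-a_j)=a_j$ cycles before any successor starts. If $u$ is rising, it has at least $p+(b_j-p)=b_j$ cycles. A bulk operation has at least $D$ cycles. All dependencies are therefore respected, and the latency is at most $T$. By Lemma 4(3), the energy is at most $E_0+E_1$.

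In any cycle, each $u$ runs at most $cD$ clock and test operations. It runs at most $W$ bulk operations of type $j$, and it does so only if $\theta(u)$ lies in one of $\ell_j$ residue classes modulo $P$ determined by the cycle. Since $P$ divides $M$, Lemma 4(1) shows that at most $k_j$ operations of type $j$ are active. Their lifetimes are intervals, so they can be bound to $k_j$ FUs.

The instance is thus feasible, with $\mathrm{OPT}\le E_0+E_1$. The algorithm must return a design with

$$\text{at most }\lceil\sigma k_j\rceil\text{ FUs of type }j,\qquad\text{latency }L\le\lambda T+c_0,\qquad\text{energy}\le RE_0+E_1.\tag{7}$$

*The No case.* Suppose that a design satisfies (7). For each event used above with $t<NP$, let $\phi(u,t)$ be the earliest start of an operation with tail $(u,t)$. Put $\phi(u,NP)=L$. Every operation starts no earlier than the $\phi$-value of its tail, and finishes by the $\phi$-value of each head.

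Let $\psi(t)$ be the least integer such that $\phi(u,t)\le\psi(t)$ for at least $\delta|U|$ elements $u$. For each clock step, $\psi(t+1)\ge\psi(t)+1$.

Consider a family of test or bulk operations from $t$ to $t'$, indexed by $u$. Fewer than $\delta|U|$ elements have $\phi(u,t)<\psi(t)$. By Lemma 6, fewer than $\delta|U|$ elements have no arc into $\{u':\phi(u',t')\le\psi(t')\}$. Hence:

$$\text{for all but }2\delta|U|\text{ elements }u,\text{ the operations of the family run within }[\psi(t),\psi(t')].\tag{8}$$

In particular, $\psi$ is increasing. The $qN$ bulk windows and the $NH$ clock windows are therefore nonoverlapping subintervals of $[0,L]$.

We first bound the bulk windows. In the weighted version, every bulk operation of type $j$ takes at least $\ell_j$ cycles. In the unit version, the energy bound allows at most $E_0/\Delta\le c'N|U|$ exceptions. By (8), the $N$ bulk windows of type $j$ contain at least $\ell_jN|U|((1-2\delta)W-c')$ cycles of type-$j$ work. The number of FUs available for it is at most

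$$\lceil\sigma k_j\rceil\le\sigma|U|\bigl(W(\ell_j/P+\delta)+cD+2\bigr).$$

By (6), these windows have total length at least $NH/\sigma$. By (5), the clock windows then have total length at most $\lambda'NH$.

List the $NH$ numbers $\min\{D,\psi(t+1)-\psi(t)\}$ for the clock steps in order, as a cyclic word. The $D$ letters starting at a uniform position form a stretch law $\mu$ of mean at most $\lambda'$. If $\lambda'<1$, this is already a contradiction.

Otherwise consider a test operation for the gap $(j,p)$. Apart from the exceptions in (8), it can use VddL only if its $p$ letters sum to at least $b_j$. Capping the letters at $D$ does not affect this condition, since $b_j\le D$. Tests for this gap are omitted at no more than a $D/H$ fraction of the positions. The test operations therefore consume at least

$$|U|NH\sum_{\text{gaps}}c_{j,p}\bigl(e_j(\mu,p)-(2\delta+D/H)e^*\bigr).$$

By (4), this exceeds $RE_0$ by at least

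$$|U|NHe^*\bigl(1-c(R+2)\delta-cD/H\bigr)>0.$$

The bulk operations consume at least $E_1$, so (7) fails.

A design satisfying (7) is thus returned in the Yes case, and none exists in the No case. Running the algorithm for its polynomial time bound and checking the output distinguishes the two cases. □

COROLLARY 1. *Assume SSEH and $\mathrm P\ne\mathrm{NP}$.*

(1) *For Table I with no extra FUs, the asymptotic latency threshold for matching the minimum energy is $25/8$. The same threshold holds for matching the maximum number of VddL operations.*

(2) *With one voltage, single-cycle operations and $q$ FU types, the minimum latency cannot be approximated in polynomial time within any factor below $q+1$.*

PROOF. For (1), apply Lemma 1 and Theorems 1 and 2 with $q=2$ and $R=\sigma=1$. For (2), use the weighted version above with all $a_j=1$, $\sigma=1$ and $\lambda'<1$. The Yes design uses only VddH, and the contradiction in the No case does not use the energy bound. □

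## 6. CONCLUSIONS AND FUTURE WORK

We gave an algorithm for simultaneous scheduling, binding and dual-voltage assignment whose asymptotic latency factor approaches $\Lambda(R)+q/\sigma$. Under SSEH and $\mathrm P\ne\mathrm{NP}$, this is optimal for every library with a single-cycle operation. The loss from discrete voltages and the loss from limited resources add exactly. Extra FUs reduce only the second loss, and extra energy reduces only the first.

The exact threshold for general libraries with three or more supplies remains open. Better guarantees may also be possible for DFGs of fan-in two or for a fixed number of FUs, since our hard instances have neither property. Finally, it remains to include binding-dependent switching activity when the schedule is free to change.
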